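# Optimal Goodness-of-Fit Testing for Decomposable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph $G$ and samples from an arbitrary discrete distribution $p$, how many samples are needed to decide whether $p$ factorizes over $G$ or is $\varepsilon$-far, in total variation, from every distribution that does? We answer this question for every chordal graph, all alphabet sizes, and every $\varepsilon$ below an absolute constant. The upper and lower bounds match up to a factor that depends only on the number of cliques, and the answer is an explicit function of the table sizes of the cliques and separators. With three or more cliques, it can be polynomially smaller than the cost of learning the model or of testing its conditional independences one at a time.

As an application, we find the exponent of testing whether a distribution on $n$ bits is a Bayesian network of in-degree at most $\beta n$, for every $\beta<1$. It was previously known for $\beta<1/2$. The exponent is $\max\{1/2,\min\{\beta,(2+4\beta)/7\}\}$.

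## 1 Introduction

Decomposable graphical models include naive Bayes, trees, Markov chains of any order, and junction trees. Checking whether one of them fits a data set is a classical task in the analysis of contingency tables [DLS80, Lau96]. The usual likelihood-ratio and $\chi^2$ tests are calibrated for samples much larger than the table. In applications the table is often far larger than the sample, and even the tables of single cliques may be too large to estimate.

The sample complexity of this task has been determined only in special cases:

- For the empty graph, it is the complexity of independence testing [DK16].
- For two cliques, it is that of conditional independence testing. Here [CDKS18] give an upper bound and match it for some alphabet sizes.
- When the cliques are small, one can learn the model first and then test the fitted distribution [ADK15, ABCY23].

These results leave open the case of several overlapping cliques that are too large to learn. For the same reason, the known characterization of in-degree testing stops at half the number of variables [ABCY23].

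We settle the problem for all decomposable models. Our contributions are: *i)* a tester that uses partial information about every clique to reduce the variance of a test at one separator; *ii)* two lower bounds that together match this tester in every regime; and *iii)* the exponent of testing in-degree and treewidth at all linear degrees.

### 1.1 Problem Statement

Let $\mathcal X=\prod_{v=1}^d[n_v]$, with all $n_v\ge2$. Its elements are called *cells*. For $A\subseteq[d]$, let $\mathcal X_A=\prod_{v\in A}[n_v]$ and $N_A=|\mathcal X_A|$, and let $p_A$ be the marginal of $p$ on $A$. Put $N=N_{[d]}$ and $N_\emptyset=1$.

Let $G$ be a chordal graph on $[d]$ with $t\ge2$ maximal cliques, from now on simply *cliques*. A nonnegative measure *factorizes* if it has the form $\prod_C f_C(x_C)$, with one nonnegative function per clique. The model $\mathcal M_G$ is the set of distributions that factorize.

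**Definition 1 (Tester).** An $\varepsilon$-tester for a class $\mathcal P$ receives i.i.d. samples from an arbitrary distribution $p$. With probability at least $2/3$, it

- accepts if $p\in\mathcal P$;
- rejects if $d_{TV}(p,q)\ge\varepsilon$ for all $q\in\mathcal P$.

Fix a *junction tree* $J$ of $G$. This is a tree on the cliques in which the cliques containing any given variable form a subtree. An edge $e=\{C,C'\}$ has the *separator* $S_e=C\cap C'$, which may be empty. For a subtree $T$ with at least one edge, we write:

- $V_T$ for the union of its cliques, and $N_T=N_{V_T}$;
- $\sigma_T=\min_{e\in T}N_{S_e}$ for the size of its smallest separator table;
- $\mathcal M_T$ for the model on $\mathcal X_{V_T}$ defined by its cliques.

### 1.2 Our Main Result

For $s\ge1$, define
$$R(s)=\frac{\prod_C\max\{1,N_C/s\}}{\prod_e\max\{1,N_{S_e}/s\}}.$$
The two quantities that govern the problem are
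$$\mu=\max\Big\{m:\ (\varepsilon m)^4\le Ns^2R(s)\ \text{ for some } s\in[\max\{1,\varepsilon m\},\,m]\Big\}$$
and
$$\nu=\max_T\nu_T,\qquad \nu_T=\min\left\{\frac{\sigma_T}{\varepsilon},\ \frac{N_T^{1/4}\sigma_T^{5/8}}{\varepsilon},\ \frac{N_T^{2/7}\sigma_T^{4/7}}{\varepsilon^{8/7}}\right\}.$$
Throughout, $\varepsilon_0=10^{-7}$. We have not optimized this constant.

**Theorem 2 (Summary of Theorems 6, 10 and 12).** For every non-complete chordal graph $G$ on $d$ vertices, all alphabet sizes, and all $\varepsilon\le\varepsilon_0$, the sample complexity of $\varepsilon$-testing $\mathcal M_G$ is
$$\Theta_d(\mu+\nu).$$

For the empty graph, this is the rate of [DK16]. For two cliques, it is the upper bound of [CDKS18].

For an example with three cliques, consider non-homogeneous third-order Markov chains of length six over $k$ symbols. Here $Ns^2R(s)=k^{18}/s$ on $[k^3,k^4]$, and the sample complexity is
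$$\Theta\big(k^{18/5}/\varepsilon+k^3/\varepsilon^2\big).$$
At constant $\varepsilon$, learning the model costs $k^4$, and the bound of [CDKS18] at either separator is $k^{15/4}$.

More generally, chains of order $j$ and length $d\ge j+2$ have sample complexity $\Theta(k^\gamma)$ at constant $\varepsilon$, with $\gamma$ as follows.

| Length | Exponent $\gamma$ |
|---|---|
| $d\ge 2j+2$ | $d/2$ |
| $3j/2\le d\le 2j+2$ | $j+(2d-3j)/(d-j+2)$ |
| $d\le 3j/2$ | $(2d+4j)/7$ |

Our bounds also apply when the graph is not given.

**Theorem 3.** Fix $\beta\in[0,1)$ and $\varepsilon\le\varepsilon_0$. The sample complexity of $\varepsilon$-testing whether a distribution on $\{0,1\}^n$ is a Bayesian network of in-degree at most $\beta n$ is $2^{(f(\beta)+o(1))n}$, where
$$f(\beta)=\begin{cases}1/2,&\beta\le1/2,\\ \beta,&1/2\le\beta\le2/3,\\ (2+4\beta)/7,&\beta\ge2/3.\end{cases}$$
The same holds for testing whether the distribution factorizes over some graph of treewidth at most $\beta n$.

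Learning such a network has exponent $\beta$. Testing is therefore exponentially cheaper than learning exactly when $\beta>2/3$.

**Remark (Constants and scope).** Variables that lie in the same cliques can be merged, so the constants in Theorem 2 depend only on $t$. We do not determine this dependence. Theorem 2 does not cover non-chordal graphs.

### 1.3 Technical Overview

#### 1.3.1 Background: Poisson Sampling and Flattening

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide factors that depend only on $d$. We identify a multiset $\omega$ with its vector of counts. We write $|\omega|$ for its size, $\omega!=\prod_x\omega(x)!$, and $\lambda^\omega=\prod_x\lambda(x)^{\omega(x)}$. The total mass of a measure $\lambda$ is $|\lambda|$, and $\mathbf 1_x$ is the unit mass at $x$.

**Poisson Sampling.** The random multiset $\mathrm{Poi}(\lambda)$ has independent Poisson counts with means $\lambda(x)$. If $\lambda$ is random, it is drawn first. A *batch* is a draw of $\mathrm{Poi}(mp)$, that is, $\mathrm{Poi}(m)$ i.i.d. samples from $p$.

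**Flattening.** Collision statistics estimate squared $\ell_2$ distances [CDVV14], but heavy cells inflate their variance. Flattening [DK16] locates heavy cells with a preliminary sample and reduces their influence. We implement it with weights, as in [CDKS18].

#### 1.3.2 Overview of our Results

**Upper Bound.** A perturbation of size $\varepsilon$ spread over the table creates about $(\varepsilon m)^2/N$ extra collisions. Suppose the perturbed region receives $s$ samples. After each clique has been flattened, a distribution in the model can still produce about $s^2R(s)/N$ collisions there. Comparing the first number with the square root of the second gives $\mu$.

We construct one weight function that achieves this noise level for all $s$ at once. It is a mixture of add-one estimates of the model, one rooted at each separator. Rare separator values need a second statistic, which accounts for $\nu$.

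**Lower Bound from Large Cliques.** We draw the conditional tables from a mixture of a uniform and a Dirichlet distribution. Perturbing the cells is then nearly the same as inserting duplicated points into the sample, so it suffices to bound the effect of one insertion. Conjugacy makes this an explicit $\chi^2$ computation, in which $R(s)$ reappears.

**Lower Bound from Large Separators.** With a single separator, the sample splits into independent strata. With several, it does not. We use an exponentially tilted prior under which the likelihood factorizes exactly over connected clusters of samples. Rare local modifications equalize the weights of all clusters with at most three points. Further modifications, common to both hypotheses, mask the larger clusters.

### 1.4 Related Works

**Independence Testing.** Sublinear independence testers go back to [BFF+01], and [DK16] found the optimal rate. The latter paper also checks an $\ell_2$ norm before running a collision test. Flattening with an unreliable guess and then validating the norm appears in [AIRS24]. In [AAS26], an inflated joint norm is used as evidence of dependence, and independence is tested first across groups of variables and then within them. We use both devices.

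**Conditional Independence Testing.** Statistics based on four samples per stratum are due to [CDKS18], as is the plan of matching three moments and masking the rest. Their lower bounds cover two binary variables and three equal alphabets. The work [SST25] treats conditional mutual information. Like it, we swap coordinates within pairs of samples and take inner products of independent counts.

**Testing Graphical Models.** The papers [CDKS17, DP17, BCY22] study testers that are promised a sparse Bayesian network as input. We make no such promise. In our setting, [ABCY23] obtain $\tilde\Theta(2^{n/2}/\varepsilon^2)$ for in-degree below $n/2-\Omega(\log n)$. They discard rare parent configurations, as we do.

**Lower Bound Tools.** Random sign perturbations are from [Pan08], and masking by heavy elements is used in [Val11, DK16]. Our first prior is a variant of the hyper-Dirichlet law [DL93]. The second gives a polymer model in the sense of [KP86], although we need no cluster expansion.

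## 2 Upper Bounds for a Single Separator

In this section, fix a subtree $T$ with at least one edge. Cells are elements of $\mathcal X_{V_T}$, and $p$ denotes the marginal on $V_T$.

### 2.1 Flattening along a Junction Tree

Let $1\le s_0\le m$. Draw an independent batch for each clique $C$ of $T$. For $P\subseteq C$, let $h_C(x_P)$ count the points of that batch that agree with $x$ on $P$. Set
$$\hat p_{C|P}(x)=\frac{h_C(x_C)+1}{h_C(x_P)+N_C/N_P}.$$

Attach an extra edge $0$ to one clique, with $S_0=\emptyset$. For each edge $f$, including $0$, orient the tree away from $f$. Let $P_C^f$ be the separator of the first edge on the path from $C$ to $f$; for an endpoint of $f$, this edge is $f$ itself. Then
$$a_f(x)=\frac1{N_{S_f}}\prod_C\hat p_{C|P^f_C}(x)$$
is a probability distribution. Put $a=1/N_T+\sum_fa_f$, so that $|a|\le t+1$.

Let $B$ be the set of cells such that
$$h_C(x_{S_f})+1\ge s_0/N_{S_f}\quad\text{for every edge $f\ne0$ and both of its endpoints $C$.}\tag{1}$$
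Our weights are $w(x)=\mathbf 1[x\in B]/a(x)$. They satisfy $w\le N$.

**Lemma 4.** For every $p$, we have $\mathbb E\,p(B^c)\le2ts_0/m$. If $p\in\mathcal M_T$, then $V:=\sum_x(mp(x)w(x))^2$ satisfies
$$\mathbb EV\lesssim\max_{s_0\le s\le m}Ns^2R(s).$$

*Proof.* If $h\sim\mathrm{Poi}(\lambda)$, then $\mathbb E[1/(h+1)]\le1/\lambda$. By Markov's inequality, a given condition in (1) fails at the value $u$ with probability at most $s_0/(mN_{S_f}p_{S_f}(u))$. Multiplying by $p_{S_f}(u)$ and summing over $u$, $f$ and $C$ proves the first claim.

*One conditional distribution.* Let $(b_i)$ be the counts of $h$ samples from a distribution $\pi$ on $\ell$ symbols. The standard binomial identities for $\mathbb E\frac1{b_i+1}$ and $\mathbb E\frac1{(b_i+1)(b_i+2)}$ give
$$\mathbb E(b_i+1)^{-2}\le\min\left\{\frac{2}{(h+1)^2\pi_i^2},\ \frac1{(h+1)\pi_i}\right\}.$$
Using the first bound if $\ell\le h+1$, and the second otherwise,
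$$\mathbb E\sum_i\pi_i^2\Big(\frac{h+\ell}{b_i+1}\Big)^2\le8\ell\Big(1+\frac\ell{h+1}\Big).\tag2$$

Define the *level* of a separator value by
$$\mathrm{lev}_f(u)=\max\{N_{S_f},\,s_0,\,mN_{S_f}p_{S_f}(u)\}.$$
In particular, $\mathrm{lev}_0=m$.

Let $C$ be an endpoint of an edge $g$, and put $P=S_g$. Let $I$ be the indicator of condition (1) for $(C,g)$ at $u$, with $I=1$ if $g=0$. Then
$$\mathbb E\big[I/(h_C(u)+1)\big]\le N_P/\mathrm{lev}_g(u).$$
Whenever $\mathrm{lev}_g(u)\ge s$, inequality (2) therefore yields
$$\sum_{x_C:\,x_P=u}\mathbb E\left[I\,\frac{p(x_C\mid u)^2}{\hat p_{C|P}(x)^2}\right]\le16\,\frac{N_C}{N_P}\cdot\frac{\max\{s,N_C\}}{\max\{s,N_P\}}.\tag3$$

*The whole tree.* Assign each cell to an edge $f$ at which its level is smallest. This assignment does not depend on the batches. Fix $f$ and $u=x_{S_f}$, and let $s=\mathrm{lev}_f(u)$. If any such cell is assigned to $f$, then $s\in[s_0,m]$.

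For these cells, use the following three facts:

- $a\ge a_f$;
- $mN_{S_f}p_{S_f}(u)\le s$;
- $p(x)=p_{S_f}(u)\prod_Cp(x_C\mid x_{P^f_C})$.

They bound $(mp(x)w(x))^2$ by $s^2$ times a product of terms of the form in (3), one per clique. The terms are independent. Sum their expectations from the leaves towards $f$, applying (3) at each clique. Since $N_{S_f}\le s$, the result is at most
$$16^t\,s^2\,\frac{N_T}{N_{S_f}}R_T(s),$$
where $R_T$ is defined like $R$ using only $T$. Finally, sum over $u$ and $f$, and use $N_TR_T\le NR$ (Lemma 17). ∎

### 2.2 Separator Tester

Choose an edge of $T$ whose separator $S$ has $N_S=\sigma:=\sigma_T$. Let $A$ and $A'$ be the unions of the cliques on its two sides. Define
$$q=p_Ap_{A'}/p_S.$$
Let $K$ be a sufficiently large constant depending on $d$.

**Algorithm 1: Separator Tester**

1. Set $m_0=2(\mu+\nu)$, $m=Km_0$, $s_0=\varepsilon m_0$ and $\tau=(\varepsilon m)^2$. Construct $w$ as in Section 2.1.
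2. Draw two fresh batches $\omega,\omega'$. Reject if $Y_0=\sum_xw(x)^2\omega(x)\omega'(x)$ exceeds $\tau^2/K$.
3. Draw another batch. Let $M_z$ count its points with $x_S=z$, and put $r_z=\lfloor M_z/4\rfloor$.
4. For each $z$, split the first $4r_z$ such points into pairs. From a pair $(x,x')$, form the vector $\mathbf 1_x-\mathbf 1_{(x_A,x'_{A'})}$. Call these vectors $D_{z,j}$ and $D'_{z,j}$, for $j\le r_z$.
5. With $U=\sum_{z,j}D_{z,j}$ and $U'=\sum_{z,j}D'_{z,j}$, compute
$$Y_1=\sum_xw(x)U(x)U'(x),\qquad Y_2=\sum_{z:\,r_z\ge1}\langle D_{z,1},D'_{z,1}\rangle.$$
6. Reject if $Y_1>\tau/\sqrt K$ or $Y_2>K\sqrt{\min\{\sigma,m\}}$. Otherwise accept.

**Theorem 5.** For every $\varepsilon\in(0,1)$, Algorithm 1 uses $O_d(\mu+\nu)$ samples. With probability at least $1-1/(3t)$, it accepts if $p\in\mathcal M_T$ and rejects if $d_{TV}(p,q)\ge\varepsilon/t$.

*Proof.* **Correctness.** Here "with high probability" means that the failure probability tends to zero as $K\to\infty$, at a rate depending only on $d$.

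Since $\mu\ge\sqrt N/\varepsilon^2$, we have $s_0\ge1$ and $N\le\tau/K^2$. Since $m_0>\mu$, we have $Ns^2R(s)\le(\varepsilon m_0)^4$ on $[s_0,m_0]$. As $R$ is non-increasing,
$$\max_{s_0\le s\le m}Ns^2R(s)\le\tau^2/K^2.\tag4$$

*Moments.* Condition on $w$. Then $\mathbb EY_0=V$. With $\lambda=mp$,
$$\operatorname{Var}Y_0=\sum w^4(\lambda^2+2\lambda^3)\le N^2V+2NV^{3/2}.\tag5$$

Let $p_z$ and $q_z$ be the conditional distributions given $x_S=z$. Put $\Delta_z=p_z-q_z$ and $k_z=mp_S(z)$. Each $D_{z,j}$ has mean $\Delta_z$, and its second-moment matrix is at most $2\operatorname{diag}(p_z+q_z)$.

Given the counts $M_z$, the vectors $U$ and $U'$ are i.i.d. Their mean is $u=\sum_zr_z\Delta_z$, and their covariance satisfies $\Sigma\preceq\operatorname{diag}(\Lambda)$, where $\Lambda=2\sum_zr_z(p_z+q_z)$. Put
$$W=\operatorname{diag}(w),\qquad F=u^\top Wu,\qquad Q=\sum_xw^2\Lambda^2.$$
Then $Y_1$ has conditional mean $F$ and conditional variance
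$$\operatorname{tr}(W\Sigma W\Sigma)+2u^\top W\Sigma Wu\le Q+2\sqrt Q\,F.\tag6$$
Since $p_z+q_z\le2p_z+|\Delta_z|$,
$$Q\le32V'+8NF,\qquad\text{where } V'=\sum_{z,x}w(x)^2r_z^2p_z(x)^2.\tag7$$
Moreover, $\mathbb E[V'\mid w]\le V$, because $r_z^2\le M_z(M_z-1)$.

The summands of $Y_2$ are independent and bounded by $2$ in absolute value. Hence
$$\mathbb EY_2=\sum_z\Pr[M_z\ge4]\,\|\Delta_z\|_2^2,\qquad\operatorname{Var}Y_2\le4\min\{\sigma,m\}.\tag8$$

*Acceptance.* If $p\in\mathcal M_T$, every $\Delta_z$ vanishes. Lemma 4 together with (4), (6) and (7) shows that $\mathbb EY_0$ and $\mathbb EY_1^2$ are both $\lesssim\tau^2/K^2$. By Markov's inequality and (8), the algorithm accepts with high probability.

*Rejection.* Suppose $d_{TV}(p,q)\ge\varepsilon/t$. By Lemma 4, we have $p(B^c)\le\varepsilon/(2t)$ with high probability. Condition on such a $w$.

If $V\ge2\tau^2/K$, then $N^2/V\le K^{-3}$, and (5) shows that Step 2 rejects with high probability. We may therefore assume $V<2\tau^2/K$. Then $V'\le\tau^2/\sqrt K$ with high probability.

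Let $g_z=\sum_{x\in B}\max\{\Delta_z(x),0\}\le1$. We have $\sum_zk_zg_z\ge\varepsilon m/(2t)$, so one of two cases holds.

*Case 1: $\sum_{k_z\ge1}k_zg_z\ge\varepsilon m/(4t)$.* For $k_z\ge1$, we have $\mathbb Er_z=\Omega(k_z)$ and $\operatorname{Var}r_z\le k_z$. Since $\varepsilon m\ge K$, Chebyshev's inequality gives $\sum_zr_zg_z\gtrsim\varepsilon m$ with high probability. By Cauchy–Schwarz,
$$F\ge\Big(\sum_zr_zg_z\Big)^2\Big/|a|\gtrsim\tau.$$
Now (7) gives $Q/F^2\lesssim K^{-1/2}$. By (6), $Y_1\ge F/2>\tau/\sqrt K$ with high probability.

*Case 2: $\sum_{k_z<1}k_zg_z\ge\varepsilon m/(4t)$.* This sum is at most $\sigma$, so $m_0<\sigma/\varepsilon$ once $K>4t$. As $m_0>\nu_T$, it must exceed one of the other two terms in $\nu_T$. Therefore
$$(\varepsilon m_0)^8\ge N_T^2\sigma^4\min\{\sigma,m_0\}.$$
We also have $\|\Delta_z\|_2^2\ge g_z^2\sigma/N_T$. By (8) and Hölder's inequality,
$$\mathbb EY_2\gtrsim\frac\sigma{N_T}\sum_{k_z<1}(k_zg_z)^4\gtrsim\frac{(\varepsilon m)^4}{N_T\sigma^2}\ge K^{7/2}\sqrt{\min\{\sigma,m\}}.$$
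The variance bound in (8) shows that Step 6 rejects with high probability.

**Sample complexity.** The algorithm draws at most $t+3$ batches. Stopping it after $2(t+3)m$ samples changes its error probability by $O(1/K)$. ∎

## 3 Upper Bounds for Decomposable Models

The full tester first checks a smallest separator, and then checks each side of it.

**Algorithm 2: Model Tester.** Start with $T=J$. If $T$ is a single clique, accept. Otherwise, run Algorithm 1 on $T$, delete the tested edge, and recurse on the two subtrees. Accept if every call accepts.

**Theorem 6.** For every $\varepsilon\in(0,1)$, Algorithm 2 is an $\varepsilon$-tester for $\mathcal M_G$ with sample complexity $O_d(\mu+\nu)$.

*Proof.* **Correctness.** If $p\in\mathcal M_G$, every tested marginal belongs to its model $\mathcal M_T$. A union bound over the $t-1$ calls shows that we accept with probability at least $2/3$.

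For an arbitrary $p$, let $p^T=\prod_{C\in T}p_C/\prod_{e\in T}p_{S_e}$. If $T$ is split into $T_1$ and $T_2$ at $S$, then $p^T=p^{T_1}p^{T_2}/p_S$. By Fact 16, both $p^{T_i}$ have $S$-marginal $p_S$. Replacing one factor at a time gives
$$d_{TV}(p_{V_T},p^T)\le d_{TV}\big(p_{V_T},\,p_Ap_{A'}/p_S\big)+d_{TV}(p_A,p^{T_1})+d_{TV}(p_{A'},p^{T_2}).$$
If $p$ is $\varepsilon$-far from $\mathcal M_G$, then $d_{TV}(p,p^J)\ge\varepsilon$. Some call therefore faces distance at least $\varepsilon/t$, and it rejects with probability at least $2/3$.

**Sample complexity.** Apply Theorem 5 to each of the $t-1$ calls. ∎

## 4 Lower Bounds from Large Cliques

From now on, $\varepsilon\le\varepsilon_0$ and $c_0=3\cdot10^4$. We begin with two tools that are also used in Section 5. Their proofs are in Appendix A.

**Lemma 7.** Let $M\ge200$, and let $\lambda^0,\lambda^1$ be random measures of total mass at least $M/2$. Suppose that:

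1. $\lambda^0/|\lambda^0|$ always lies in $\mathcal P$;
2. $\lambda^1/|\lambda^1|$ is $\varepsilon$-far from $\mathcal P$ with probability at least $0.9$;
3. $d_{TV}(\mathrm{Poi}(\lambda^0),\mathrm{Poi}(\lambda^1))\le0.1$.

Then $\varepsilon$-testing $\mathcal P$ requires more than $M/4$ samples.

A *system* is a family of at least $N/9$ disjoint $2\times2$ arrays of distinct cells. A measure *satisfies* the system if it is singular on each array. A class is *thin* if there are at most $N$ systems such that each member of the class satisfies one of them.

The class $\mathcal M_G$ is thin, with a single system. To see this, take two non-adjacent variables and fix all the others. A factorizing measure has rank at most one on the resulting slice. Pairing the symbols of the two variables covers at least $4/9$ of the cells.

**Lemma 8.** Let $\mathcal P$ be thin. Suppose that, outside a fixed set of at most $N/18$ cells, $\lambda(x)=\bar\lambda(x)+\delta\xi_x$. Here $\bar\lambda$ and $\delta>0$ are fixed, and the $\xi_x$ are independent signs taking each value with probability at least $1/3$.

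With probability at least $1-Ne^{-N/12000}$, the measure $\lambda$ has $\ell_1$ distance at least $\delta N/5000$ from every multiple of every member of $\mathcal P$.

**Proposition 9.** Testing $\mathcal M_G$ requires $\Omega(\sqrt N/\varepsilon^2)$ samples. For $N$ above an absolute constant, so does testing any thin class that contains the uniform distribution.

*Proof.* For large $N$, we use the construction of [Pan08]. Let $\theta=c_0\varepsilon$ and $M=\sqrt N/(10\theta^2)$. For $i=0,1$, let $\lambda^i(x)=\frac MN(1+i\theta\xi_x)$, with uniform signs. The $\chi^2$ divergence between the sample laws is
$$\cosh(M\theta^2/N)^N-1\le e^{1/200}-1.$$
Lemmas 7 and 8 now apply.

For bounded $N$, multiply the uniform distribution by $\left(\begin{smallmatrix}1+9\varepsilon&1-9\varepsilon\\1-9\varepsilon&1+9\varepsilon\end{smallmatrix}\right)$ on each array of the system for $\mathcal M_G$. This matrix has least singular value $18\varepsilon$, so the result is $\varepsilon$-far from $\mathcal M_G$. Its KL divergence from uniform is $O(\varepsilon^2)$, so $\Omega(1/\varepsilon^2)$ samples are needed. ∎

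**Theorem 10.** Testing $\mathcal M_G$ requires $\Omega_d(\mu)$ samples.

The proof uses the following prior. Root $J$ at a clique. Let $P_C$ be the separator between $C$ and its parent, with $P_C=\emptyset$ at the root. Given $s\ge1$, put
$$\ell_C=N_C/N_{P_C},\qquad\kappa_C=\max\{1,s/N_{P_C}\}.$$

Let $\mathcal L$ be a set of cliques. For each $C\in\mathcal L$ and $u\in\mathcal X_{P_C}$, independently draw a distribution $\pi_{C,u}$ on $\mathcal X_{C\setminus P_C}$ from the Dirichlet law with all parameters $\kappa_C/\ell_C$. With $\theta=1/(2t)$, define
$$q(x)=\prod_{C\notin\mathcal L}\frac1{\ell_C}\prod_{C\in\mathcal L}\Big(\frac{1-\theta}{\ell_C}+\theta\,\pi_{C,x_{P_C}}(x_{C\setminus P_C})\Big).\tag9$$
Then $q\in\mathcal M_G$, and $q\ge1/(2N)$ everywhere. Let
$$R_{\mathcal L}(s)=\prod_{C\in\mathcal L}\frac{\max\{s,N_C\}}{\max\{s,N_{P_C}\}}.$$

**Lemma 11.** Let $1\le s\le2^dN$. Let $\omega\sim\mathrm{Poi}(sq)$, and let $X$ be an independent uniform cell. Then
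$$d_{TV}(\omega,\ \omega+2\cdot\mathbf 1_X)\lesssim\sqrt{\frac N{s^2R_{\mathcal L}(s)}}.$$

The proof is in Appendix B.

*Proof of Theorem 10.* Let $m=\mu$, with witness $s_*$. We choose a small constant $\eta$ depending on $d$, and then a large constant $L_0$ depending on $d$ and $\eta$. Let $\mathcal L=\{C:N_C>s_*\}$.

Proposition 9 settles two cases. If $\mathcal L=\emptyset$, then $R(s_*)=1$ and $m\le\sqrt N/\varepsilon^2$. If $s_*^2\le L_0N$, then $m\le s_*/\varepsilon\lesssim\sqrt N/\varepsilon$.

Assume neither case holds, so that $N>s_*>L_0$. Any $C,C'\in\mathcal L$, possibly equal, satisfy
$$N_{C\cap C'}\ge N_CN_{C'}/N>L_0\ge2^d.$$
They therefore share a variable with at least three symbols.

**The two priors.** Let $Z$ be the set of variables that have at least three symbols and lie in a clique of $\mathcal L$. Reserve the last symbol of each variable in $Z$. Let $\mathcal X'$ be the table without the reserved symbols, and use primes for its parameters. Then $(2/3)^dN_A\le N'_A\le N_A$ for every $A$. Let $\pi^\circ$ be uniform on the cells in which all variables of $Z$ take their reserved symbols. Set
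$$M=\eta m,\qquad s=\min\{M,s_*\},\qquad b=c_0\varepsilon M,\qquad\delta=b/N'.$$
Since $\varepsilon m\le s_*\le m$, we have $s\ge\eta s_*$, and $b\le s/2$ for small $\eta$.

Draw $q$ on $\mathcal X'$ by (9), and draw independent uniform signs $\xi$ on $\mathcal X'$. Define
$$\lambda^i=sq+i\delta\xi+M\pi^\circ,\qquad i=0,1.$$
Both measures are nonnegative, with mass in $[M,3M]$. Lemma 8, applied on $\mathcal X'$ given $q$, proves condition 2 of Lemma 7.

For condition 1, define a factor for each $C\in\mathcal L$ as follows:

- if no variable of $C\cap Z$ takes its reserved symbol, use the factor in (9);
- if all of them do, use a positive constant;
- otherwise, use zero.

The sets $C\cap Z$ intersect pairwise, so the product vanishes outside $\mathcal X'$ and the support of $\pi^\circ$. Rescaling the two nonzero cases of one factor gives $\lambda^0$.

**Indistinguishability.** The samples from $M\pi^\circ$ can be ignored. We have $R'_{\mathcal L}(s)\gtrsim R_{\mathcal L}(s)\ge R_{\mathcal L}(s_*)=R(s_*)$. Hence
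$$\rho:=\frac{b^2}{\sqrt{N's^2R'_{\mathcal L}(s)}}\lesssim\frac{\eta\,(\varepsilon m)^2}{\sqrt{Ns_*^2R(s_*)}}\le\eta.$$
Also $s\le2^dN'$, so Lemma 17 gives $R'_{\mathcal L}(s)\lesssim N'/s$. It follows that
$$N'\delta^2\lesssim\rho\sqrt s,\qquad N'\delta^4\lesssim\rho^2.\tag{10}$$
In particular, $\delta\le1$ for small $\eta$. With $\lambda_0=s/(2N')$, we then have $\delta^2\le\delta\le\lambda_0$.

Under hypothesis 1, the sample is the sum of $\mathrm{Poi}(sq-\lambda_0)$ and an independent multiset. The counts of that multiset are i.i.d., with generating function
$$e^{\lambda_0(z-1)}\cosh(\delta(z-1)).$$
We turn this sample into the sample of hypothesis 0 in three steps.

1. Replace $\cosh(\delta(z-1))$ by $e^{\delta^2(z-1)^2/2}$. The two series in $\delta(z-1)$ agree below degree four, and the $\ell_1$ norm of coefficient sequences is submultiplicative. The cost in total variation is therefore $O(N'\delta^4)$. Each count is now distributed as $\mathrm{Poi}(\lambda_0-\delta^2)+2\,\mathrm{Poi}(\delta^2/2)$.

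2. Replace $\lambda_0-\delta^2$ by $\lambda_0$. The $\chi^2$ divergence is at most $\exp(2(N'\delta^2)^2/s)-1$.

3. We now have the sample of hypothesis 0, plus $\mathrm{Poi}(N'\delta^2/2)$ independent uniform duplicated points. Adding independent points cannot increase total variation. By the triangle inequality and Lemma 11, removing the duplicates costs $\lesssim N'\delta^2\sqrt{N'/(s^2R'_{\mathcal L}(s))}=\rho$.

By (10), the total cost is $\lesssim\eta$. For small $\eta$ and $L_0\ge200/\eta$, Lemma 7 applies. ∎

## 5 Lower Bounds from Large Separators

**Theorem 12.** For every subtree $T$ with an edge, testing $\mathcal M_G$ requires $\Omega_d(\nu_T)$ samples. If $\sigma_T$ exceeds a constant depending only on $d$, the same bound holds for every thin class $\mathcal P\supseteq\mathcal M_T$ on $\mathcal X_{V_T}$.

It suffices to prove the second statement. If $\sigma_T\lesssim1$, then $\nu_T\lesssim1/\varepsilon$ and Proposition 9 applies. Otherwise, a tester for $\mathcal M_G$ gives a tester for $\mathcal M_T$, by holding the remaining variables constant.

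In this section we work on $\mathcal X_{V_T}$, and write $N=N_T$, $\sigma=\sigma_T$ and $m=\nu_T$. Then
$$m\ge\sigma^{6/7},\qquad\varepsilon m\le\sigma,\qquad(\varepsilon m)^8\le N^2\sigma^4\min\{\sigma,m\}.$$
Let $\eta$ be small in terms of $d$, and let $\sigma$ be large in terms of $d$ and $\eta$. Set
$$M=\eta m,\qquad b=c_0\varepsilon M,\qquad\lambda_0=\frac bN,\qquad k=\frac b\sigma,\qquad h=\frac k{\sqrt\eta},$$
$$s=\eta^2\min\{\sigma,m\},\qquad\rho=\frac{b^2h^2}N,\qquad\zeta=\frac s\rho.$$
These parameters satisfy
$$k\le c_0\eta,\qquad k\le h\le1,\qquad\rho^2/s\lesssim\eta^4.\tag{11}$$

### 5.1 A Prior That Factorizes over Clusters

A *site* is a pair $(e,u)$, where $e$ is an edge of $T$ and $u\in\mathcal X_{S_e}$. The *footprint* of a cell is $\Phi(x)=\{(e,x_{S_e}):e\in T\}$. The footprint of a multiset is the union of the footprints of its cells.

Two cells are *adjacent* if their footprints meet. Each cell is adjacent to at most $tN/\sigma$ cells, including itself. A *cluster* is a nonempty connected multiset. It is *repeating* if some cell occurs at least twice.

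Put $w(\gamma)=\lambda_0^{|\gamma|}/\gamma!$. Summing over clusters,
$$\sum_{|\gamma|=n}w(\gamma)\le e^nb\,(tk)^{n-1},\qquad\sum_{|\gamma|=n,\ \text{repeating}}w(\gamma)\le e^n\frac{b^2}N(tk)^{n-2}.\tag{12}$$
To see this, count ordered $n$-tuples and divide by $n!$. Choose a spanning tree and a first cell, and then choose each further cell adjacent to its parent. For a repeating cluster, the tree can be chosen to contain a marked edge between two equal entries. There are at most $n^n\le e^nn!$ trees, with or without a mark.

A *gadget* $g$ consists of a nonempty set of sites $\Phi_g$, called its footprint, and a nonnegative measure $\lambda_g$. The measure is supported on cells whose footprints lie in $\Phi_g$. For $i=0,1$, we will put weights $a_i(g)$ on countably many gadgets, with $\sum_ga_i(g)e^{|\lambda_g|}<\infty$. The weights $a_0$ will charge only gadgets whose measures factorize.

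Fix a cell $x^\circ$, and let $\Lambda$ be the set of sites outside $\Phi(x^\circ)$. A *state* is a sign vector $\xi$, together with a set $\mathcal G$ of gadgets whose footprints are pairwise disjoint subsets of $\Lambda$. A cell is *free* if its footprint lies in $\Lambda$ and avoids all the gadgets. The measure of the state is
$$\lambda=\sum_{g\in\mathcal G}\lambda_g+\lambda_0(1+i\xi)\,\mathbf 1_{\text{free}}.$$
Under hypothesis $i$, draw the state with probability proportional to
$$e^{|\lambda|}\prod_{g\in\mathcal G}a_i(g),$$
and let $\lambda^i=\lambda+M\mathbf 1_{x^\circ}$.

**The null measure factorizes.** The measure $\lambda^0$ is a sum of factorizing measures $\prod_Cf_C^j$ that occupy disjoint sets of sites $\Phi_j$. Set $f^j_C(x_C)=0$ unless $(e,x_{S_e})\in\Phi_j$ for every edge $e$ at $C$. This does not change the $j$th measure. Neighbouring cliques share a site, so every mixed term of $\prod_C\sum_jf_C^j$ vanishes. This product therefore equals $\lambda^0$.

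**The law of the sample.** Let $\omega\sim\mathrm{Poi}(\lambda)$. The factor $e^{|\lambda|}$ cancels the Poisson normalization, so the joint law of the state and $\omega$ is proportional to $\prod_ga_i(g)\cdot\lambda^\omega/\omega!$.

Split $\omega$ into the points $\omega_g$ of each gadget and the connected components $\gamma$ of its free part. Averaging over $\xi$ gives
$$\prod_{g}a_i(g)\frac{\lambda_g^{\omega_g}}{\omega_g!}\prod_\gamma w_i(\gamma),\qquad w_0=w,\quad w_1=(1+\chi)w,$$
where $\chi(\gamma)=2^{|\gamma|-|\operatorname{supp}\gamma|}-1$. Note that $\chi$ vanishes unless $\gamma$ is repeating.

A *polymer* is a pair $(\Phi,\omega)$ of a nonempty set of sites and a multiset. Record each gadget as the polymer $(\Phi_g,\omega_g)$, and each free component as $(\Phi(\gamma),\gamma)$. The resulting set $\Gamma$ determines the sample. Its law is that of a *gas*: the footprints are disjoint subsets of $\Lambda$, and the probability of $\Gamma$ is proportional to $\prod_{\pi\in\Gamma}z_i(\pi)$. The *activities* are
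$$z_i(\Phi,\omega)=w_i(\omega)\,\mathbf 1[\omega\text{ is a cluster with footprint }\Phi]+\sum_{g:\,\Phi_g=\Phi}a_i(g)\frac{\lambda_g^\omega}{\omega!}.\tag{13}$$
In any gas, a polymer is present with probability at most its activity.

### 5.2 Choosing the Gadgets

For a cluster $\gamma$, let $\mathcal B(\gamma)$ be the set of cells $y$ such that, for each clique $C$, some $x\in\gamma$ has $x_C=y_C$. The indicator of $\mathcal B(\gamma)$ factorizes, and its cells have footprints inside $\Phi(\gamma)$. The next two lemmas are proved in Appendix C.

**Lemma 13.** Let $\gamma$ be a repeating cluster of size at most $3$. There is a finitely supported signed measure $\beta_\gamma$ on the set of nonnegative measures on $\mathcal B(\gamma)$ such that
$$\int\lambda^\omega\,d\beta_\gamma(\lambda)=-\mathbf 1[\omega=\gamma]\qquad\text{whenever }0\le|\omega|\le3.$$
Every atom of negative weight factorizes. The total variation of $\beta_\gamma$ and the entries of its atoms are at most a constant $L=L(d)$.

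**Lemma 14.** Let $\gamma$ be a repeating cluster of size $n$, and let $\hat\gamma=\prod_C\gamma_C/\prod_e\gamma_{S_e}$. Let $\mathcal F$ be the set of multisets that have the same clique marginals as $\gamma$ and contain a repeated cell. Then every member of $\mathcal F$ is a cluster, and
$$\sum_{\gamma'\in\mathcal F}\hat\gamma^{\gamma'}/\gamma'!\ge e^{-2tn}.$$

We use three families of gadgets. If a gadget is listed more than once, its weights are added.

1. **Corrections.** Take a repeating cluster $\gamma$ of size $j\le3$, and put $c_\gamma=\chi(\gamma)(\lambda_0/h)^j$. For each atom $\lambda$ of $\beta_\gamma$, give the gadget $(\Phi(\gamma),h\lambda)$ the weight $c_\gamma|\beta_\gamma(\lambda)|$. Positive atoms contribute to $a_1$, and negative atoms to $a_0$.

2. **Masks for corrections.** For each such $\gamma$, give $(\Phi(\gamma),L\mathbf 1_{\mathcal B(\gamma)})$ the weight $\zeta h^4Lc_\gamma$ under both hypotheses.

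3. **Masks for large clusters.** For each repeating cluster $\gamma$ of size $n\ge4$, give $(\Phi(\gamma),\hat\gamma)$ the weight $\zeta(2e^{2t})^nw(\gamma)$ under both hypotheses.

Every gadget charged by $a_0$ factorizes. We claim that
$$\min\{z_0,z_1\}\ge\zeta\,|z_1-z_0|.\tag{14}$$

The corrections for $\gamma$ contribute
$$c_\gamma h^{|\omega|}\int\lambda^\omega\,d\beta_\gamma\Big/\omega!$$
to $z_1-z_0$ at $(\Phi(\gamma),\omega)$. For $|\omega|\le3$, this equals $-\chi(\gamma)w(\gamma)\mathbf 1[\omega=\gamma]$, which cancels $w_1-w_0$. Thus $z_0=z_1$ on all polymers with at most three points.

For $|\omega|\ge4$, the contribution vanishes unless $\omega$ is supported on $\mathcal B(\gamma)$. In that case its absolute value is at most $c_\gamma h^4L^{|\omega|+1}/\omega!$. The second family supplies $\zeta$ times this amount to both activities.

It remains to mask $w_1(\gamma)-w_0(\gamma)\le2^nw(\gamma)$, for repeating clusters of size $n\ge4$. All $\gamma'\in\mathcal F$ yield the same gadget $(\Phi(\gamma),\hat\gamma)$. Also $\hat\gamma^{\gamma}=\hat\gamma^{\gamma'}$, because $\hat\gamma$ factorizes. The third family therefore contributes at least
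$$\sum_{\gamma'\in\mathcal F}\zeta(2e^{2t})^n\frac{\lambda_0^n}{\gamma'!}\cdot\frac{\hat\gamma^{\gamma}}{\gamma!}=\zeta(2e^{2t})^nw(\gamma)\sum_{\gamma'\in\mathcal F}\frac{\hat\gamma^{\gamma'}}{\gamma'!}\ge\zeta2^nw(\gamma)$$
at $(\Phi(\gamma),\gamma)$. This proves (14).

### 5.3 Analysis of the Construction

**Sizes of the activities.** Define
$$\|z\|=\sum_{(\Phi,\omega)}|z(\Phi,\omega)|\,|\Phi|^2,\qquad\operatorname{mass}(z)=\sum_{(\Phi,\omega)}z(\Phi,\omega)\,|\omega|.$$
A gadget of weight $a$ contributes $ae^{|\lambda_g|}|\Phi_g|^2$ to the first sum and $ae^{|\lambda_g|}|\lambda_g|$ to the second. We have $|\Phi(\gamma)|\le t|\gamma|$ and $|\hat\gamma|=|\gamma|$. By (12) and $k\le h$,
$$\sum_\gamma c_\gamma\lesssim\frac{b^2}{Nh^2}=\frac\rho{h^4}=\frac{\eta\sigma^2}N\le\eta\sigma.$$
For small $\eta$, each series over cluster sizes is dominated by its first term. We obtain the following bounds.

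| Source | Contribution to $\Vert z_i\Vert$ | Contribution to $\operatorname{mass}(z_i)$ |
|---|---|---|
| Free clusters | $\lesssim b$ | $\le2b$ |
| Corrections | $\lesssim\eta\sigma$ | $\lesssim\eta\sigma h=\sqrt\eta\,b$ |
| Both kinds of mask | $\lesssim\zeta\rho=s$ | $\lesssim s\le\eta M$ |

Only polymers with at least four points contribute to $z_1-z_0$. For small $\eta$, it follows that
$$\|z_i\|\lesssim\eta\sigma,\qquad\operatorname{mass}(z_i)\le\frac M{40},\qquad\|z_1-z_0\|\lesssim\frac{b^2k^2}N+h^4\sum_\gamma c_\gamma\lesssim\rho.\tag{15}$$

We also need bounds at a single site. Identify the table with $\prod_v\mathbb Z_{n_v}$. Translations act freely on repeating clusters of size at most $3$, since each has a unique repeated cell. Choose $\beta_\gamma$ for one cluster in each orbit, and translate it to the others.

The activities (13), before restriction to $\Lambda$, are then translation invariant. Translations act transitively on the sites of each edge, and each edge has at least $\sigma$ sites. Thus, for every site $v$ and each $z\in\{z_0,z_1,z_1-z_0\}$,
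$$\sum_{(\Phi,\omega):\,v\in\Phi}|z(\Phi,\omega)|\,|\Phi|\le\|z\|/\sigma.\tag{16}$$

**Indistinguishability.** We use the following comparison of two gases, proved in Appendix C.

**Lemma 15.** Let $z_0,z_1$ be activities on countably many polymers over a finite set of sites, satisfying (14). Suppose that, for every site $v$ and $i=0,1$,
$$\sum_{\pi:\,v\in\Phi_\pi}z_i(\pi)|\Phi_\pi|\le\frac12,\qquad\sum_{\pi:\,v\in\Phi_\pi}|z_1(\pi)-z_0(\pi)|\le\alpha.$$
Then the laws $P_0,P_1$ of the two gases satisfy
$$4\,d_{TV}(P_0,P_1)^2\le(\zeta^{-1}+2\alpha)\sum_\pi|z_1(\pi)-z_0(\pi)|\,|\Phi_\pi|.$$

By (15) and (16), the lemma applies with $\alpha\lesssim\rho/\sigma\le\rho/s$. By (11), the squared distance is $\lesssim\rho^2/s\lesssim\eta^4$. The sample is a function of $\Gamma$ and of an independent count at $x^\circ$. Hence condition 3 of Lemma 7 holds.

**Distance from the class.** Consider hypothesis 1. By (15) and (16), each site is covered by a gadget with probability $\lesssim\eta$. At most a $t/\sigma$ fraction of the cells are adjacent to $x^\circ$. By Markov's inequality, with probability at least $0.97$, at most $N/18$ cells are not free.

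Given $\mathcal G$, the signs of the free cells are independent, with probabilities proportional to $e^{\pm\lambda_0}$. As $\lambda_0\le k$ is small, both probabilities are at least $1/3$. Lemma 8 gives $\ell_1$ distance at least $b/5000$ from all multiples of members of $\mathcal P$, with conditional probability at least $0.99$.

Finally, $\mathbb E|\lambda|=\mathbb E|\omega|\le\operatorname{mass}(z_1)\le M/40$. So $|\lambda^1|\le2M$ with probability at least $0.975$.

All three events hold with probability at least $0.9$. On them, the normalized measure is at total variation distance at least $b/(20000M)\ge\varepsilon$ from $\mathcal P$. Lemma 7 proves Theorem 12. ∎

## 6 Bounds for Testing In-Degree and Treewidth

*Proof of Theorem 3.* Let $r=\lfloor\beta n\rfloor$. Each of the two classes is a union of at most $2^{n^2}$ Bayesian network models of in-degree at most $r$. For treewidth, this follows by orienting a chordal completion along a perfect ordering.

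**Upper bound.** It suffices to test one fixed network. We can amplify its tester with $O(n^2)$ repetitions and run all the testers on the same samples. Fact 18 then gives the exponent $\max\{1/2,\beta\}$, which is the claim for $\beta\le2/3$.

For $\beta>2/3$, order the nodes topologically. Telescoping gives
$$d_{TV}\Big(p,\ \prod_ip(x_i\mid x_{\mathrm{pa}(i)})\Big)\le\sum_id_{TV}\big(p_{\le i},\ p_{<i}\,p(x_i\mid x_{\mathrm{pa}(i)})\big).$$
Each nonzero term compares two cliques on at most three grouped variables: the node, its parents, and its other predecessors. Apply Theorem 5 to each term, with parameter $2\varepsilon/n$, and amplify. By Lemma 17 and the definition of $\nu$, the cost is at most
$$\operatorname{poly}(n/\varepsilon)\cdot\big(2^{2n/3}+2^{(2n+4r)/7}\big).$$
The second term dominates.

**Lower bound.** For large $n$, we have $r\le n-2$. The last node of any such network then has a non-parent, and the two are independent given all the other bits. Both classes are therefore thin, with one system for each pair of bits. Proposition 9 gives the exponent $1/2$.

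For $\beta>1/2$, fix $t\ge2$ and put $j=\lceil(n-r-1)/(t-1)\rceil$. Group the bits into $t$ leaves of $j$ bits each and a centre of $n-tj$ bits. In the star on these $t+1$ grouped variables, each clique has at most $r+1$ bits. Its model is thus contained in both classes. It has $N=2^n$ and
$$\sigma=2^{(\beta_t+o(1))n},\qquad\beta_t=\beta-\frac{1-\beta}{t-1}.$$

The middle term of $\nu_T$ is a weighted geometric mean of the other two. Theorem 12 therefore gives the lower bound $\Omega_t(\min\{\sigma,N^{2/7}\sigma^{4/7}\})$. Its exponent is $\min\{\beta_t,(2+4\beta_t)/7\}$. Let $n\to\infty$ and then $t\to\infty$. This is allowed because $\varepsilon_0$ does not depend on $t$. ∎

# Appendix

## A Background Results

**Fact 16 ([Lau96, Chapters 3–4]).** For any distribution $p$, let $p^J=\prod_Cp_C/\prod_ep_{S_e}$, with $0/0=0$. This is a member of $\mathcal M_G$ with the same clique marginals as $p$. We have $p\in\mathcal M_G$ if and only if $p=p^J$. In that case, $p_{V_T}\in\mathcal M_T$ for every subtree $T$, and the two sides of each edge are conditionally independent given its separator.

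**Lemma 17.** The function $R$ is non-increasing, and $1\le R(s)\le\max\{1,N/s\}$. For every subtree, $N_TR_T(s)\le NR(s)$. Consequently,
$$\sqrt N/\varepsilon^2\le\mu\le\max\{\sqrt N/\varepsilon^2,\ N^{2/3}/\varepsilon^{4/3}\}.$$

*Proof.* For any choice of root,
$$R(s)=\prod_C\frac{\max\{s,\ell_CN_{P_C}\}}{\max\{s,N_{P_C}\}}.$$
Each factor is at least $1$ and is non-increasing in $s$. Rooting inside $T$ gives the claim about subtrees.

For fixed $\ell_C$, each factor is non-decreasing in $N_{P_C}$. List the cliques with parents first, and replace $P_C$ by the union of all earlier cliques. The product then telescopes to $\max\{s,N\}/s$.

For the lower bound on $\mu$, take $s=m=\sqrt N/\varepsilon^2$. For the upper bound, use $Ns^2R(s)\le\max\{Nm^2,N^2m\}$ for $s\le m$. ∎

**Fact 18 ([ABCY23, Theorem 5.1]).** Fix a directed acyclic graph of in-degree at most $r$ on $n$ bits. Its Bayesian networks can be distinguished from distributions that are $\varepsilon$-far from all of them, with probability $2/3$, using
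$$O\big(\max\{2^{n/2},\,2^rn^2r\log n\}/\varepsilon^2\big)$$
samples. The result is stated there for Hellinger distance, which implies it for total variation.

**Proof of Lemma 7.** Suppose a tester uses at most $M/4$ samples. Feed it the Poisson sample in random order, and reject if there are too few points. By Chebyshev's inequality, this happens with probability at most $8/M\le0.04$. The acceptance probability is at least $2/3-0.04$ under hypothesis 0, and at most $1/3+0.1$ under hypothesis 1. The gap exceeds $0.1$, a contradiction. ∎

**Proof of Lemma 8.** Let $A$ be a fixed $2\times2$ matrix, and let $H=A+\delta\xi$ with uniform signs. Then
$$\mathbb E(\det H)^2=(\det A)^2+\delta^2\|A\|_F^2+2\delta^4\ge\frac{\delta^2}2\,\mathbb E\|H\|_F^2.$$
Some sign pattern therefore has $H\ne0$ and $|\det H|/\|H\|_F\ge\delta/\sqrt2$. The least singular value of this $H$ is at least $\delta/\sqrt2$, and so is its entrywise $\ell_1$ distance from every singular matrix.

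In each system, at least $N/18$ arrays avoid the exceptional cells. Independently, each has such a pattern with probability at least $1/81$. By a Chernoff bound, at least $N/2916$ of them do, except with probability $e^{-N/12000}$. Sum the distances, and take a union bound over the systems. ∎

## B Omitted Proofs from Section 4

**Proof of Lemma 11.** Give each sample point one mark for each $C\in\mathcal L$. The mark is $1$ if the Dirichlet term in (9) was used, and $0$ otherwise. Let $\tilde q$ be the distribution of a marked point. We identify a cell $x$ with the marked cell whose marks all equal $1$, and insert the duplicate there. Forgetting marks cannot increase total variation, so it suffices to work with marked samples.

Their law is
$$P(\omega)=e^{-s}s^{|\omega|}\,\mathbb E[\tilde q^{\,\omega}]/\omega!.$$
Let $\psi(x\mid\omega)=\mathbb E[\tilde q(x)^2\mid\omega]$. Then
$$P(\omega+2\cdot\mathbf 1_x)=P(\omega)\,\frac{s^2\psi(x\mid\omega)}{(\omega(x)+1)(\omega(x)+2)}.\tag{17}$$

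Among the points of $\omega$ whose $C$-mark is $1$, let $g_C$ count those that agree with $x$ on $C$. Let $h_C$ count those that agree with $x$ on $P_C$. Put $\alpha_C=\kappa_C/\ell_C$ and $y^{(2)}=y(y+1)$. Given $\omega$, the distributions $\pi_{C,u}$ are independent and Dirichlet, so
$$\psi(x\mid\omega)=\prod_{C\notin\mathcal L}\ell_C^{-2}\prod_{C\in\mathcal L}\theta^2\frac{(\alpha_C+g_C)^{(2)}}{(\kappa_C+h_C)^{(2)}}.\tag{18}$$

The law after insertion is $P'(\omega)=N^{-1}\sum_xP(\omega-2\cdot\mathbf 1_x)$. Expanding $\sum P'^2/P$ and applying (17),
$$1+\chi^2(P'\|P)=\frac1{N^2}\sum_{x\ne y}\mathbb E\frac{\psi(x\mid\omega)}{\psi(x\mid\omega+2\cdot\mathbf 1_y)}+\frac1{N^2}\sum_x\mathbb E\frac{(\omega(x)+1)(\omega(x)+2)}{s^2\psi(x\mid\omega)}.\tag{19}$$

*The first sum.* Inserting two copies of $y$ cannot decrease a numerator in (18). It changes the denominator at $C$ only if $x_{P_C}=y_{P_C}$, and then by a factor of at most $1+6/\kappa_C\le7$. The ratio in the first sum is therefore at most
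$$1+7^t\sum_C\mathbf 1[x_{P_C}=y_{P_C}]/\kappa_C.$$
Since $N_{P_C}\kappa_C\ge s$, the first term of (19) is at most $1+t7^t/s$.

*The second sum.* We have $\alpha_C^{(2)}\ge\alpha_C^2\max\{1,1/\alpha_C\}$, and this maximum is the factor of $R_{\mathcal L}(s)$ at $C$. Since $\kappa_C\ge1$, it follows that
$$\frac1{\psi(x\mid\omega)}\lesssim\frac{N^2}{R_{\mathcal L}(s)}\prod_{C\in\mathcal L}(1+h_C/\kappa_C)^2.\tag{20}$$

We next bound the moments of the counts. Condition on $i$ marked samples from $\tilde q$. By conjugacy, the law $\bar q$ of the next unmarked sample satisfies
$$\bar q(y)\ge\frac1N\prod_{C\in\mathcal L}\frac{\kappa_C}{\kappa_C+h_C(y)}\ge\frac1N\Big(1-\sum_{C\in\mathcal L}\frac{h_C(y)}{\kappa_C}\Big).$$
The average of $h_C(y)$ over $y$ is at most $i/N_{P_C}$. Hence $\bar q$ is within $ti/s$ of uniform in total variation. By the chain rule, for every $A$, $u$ and $j$,
$$\mathbb E\,(sq_A(u))^j\le(s/N_A+tj)^j.$$

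Given $q$, the counts $h_C$ and $\omega(x)$ are dominated by Poisson variables with means $sq_{P_C}(x_{P_C})$ and $sq(x)$. Since $s\le2^dN$, all moments of $h_C/\kappa_C$ and of $\omega(x)$ are bounded in terms of $d$ and the order of the moment. By Hölder's inequality and (20), the second term of (19) is $\lesssim N/(s^2R_{\mathcal L}(s))$.

Lemma 17 gives $R_{\mathcal L}(s)\le2^dN/s$, so this bound also absorbs $t7^t/s$. The lemma follows from $d_{TV}\le\sqrt{\chi^2}$. ∎

## C Omitted Proofs from Section 5

### C.1 Proof of Lemma 13

Consider polynomials $f$ of degree at most $3$ in the variables $\lambda(y)$, for $y\in\mathcal B=\mathcal B(\gamma)$. We work with two sets of linear functionals on these polynomials.

- $\mathcal K$ is the convex cone of functionals $f\mapsto\int f\,d\beta$, where $\beta$ is finitely supported on nonnegative measures and its negative atoms factorize.
- $\mathcal V$ is the span of the coefficient functionals $[y^2]$, $[y^3]$ and $[y^2y']$, for distinct $y,y'\in\mathcal B$.

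It suffices to show $\mathcal V\subseteq\mathcal K$.

The functionals $[y^2]$ and $[y^3]$ give coefficients of the polynomial $a\mapsto f(a\mathbf 1_y)$. By interpolation, they are signed combinations of evaluations at point masses. Point masses factorize, so these functionals and their negatives lie in $\mathcal K$.

For $[y^2y']$, define $\lambda_\theta(x)=\theta^{\operatorname{dist}(x,y)}\mathbf 1[x\in\mathcal B]$, using Hamming distance. This measure factorizes, is polynomial in $\theta$, and equals $\mathbf 1_y$ at $\theta=0$. Thus $[y^2y']f$ is the coefficient of $a^2\theta^0$ in $(\partial_{y'}f)(a\lambda_\theta)$. Interpolating at points with $a,\theta\ge1$ gives
$$[y^2y']f=\sum_jc_j\,(\partial_{y'}f)(\lambda^{(j)}),$$
where each $\lambda^{(j)}$ factorizes and is at least $1$ throughout $\mathcal B$.

For $0<\tau\le1$ and either choice of sign, the functional
$$f\mapsto\sum_j\frac{|c_j|}\tau\Big(f\big(\lambda^{(j)}\pm\operatorname{sgn}(c_j)\,\tau\mathbf 1_{y'}\big)-f(\lambda^{(j)})\Big)$$
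belongs to $\mathcal K$. By Taylor's formula, it equals $\pm[y^2y']$ plus an $O(\tau)$ combination of second and third derivatives in $\lambda(y')$. Those derivatives depend only on monomials divisible by $\lambda(y')^2$. The functional therefore also belongs to $\mathcal V$.

Letting $\tau\to0$ shows that the convex cone $\mathcal K\cap\mathcal V$ is dense in $\mathcal V$. A dense convex subset of a finite-dimensional space is the whole space, so $\mathcal V\subseteq\mathcal K$.

Finally, $\gamma$ has at most two distinct cells, so $\mathcal B$ uses at most two symbols of each variable. Up to relabelling, there are finitely many instances for each $d$. This gives a uniform constant $L(d)$. ∎

### C.2 Proof of Lemma 14

Join two sites when both are determined by one value in the support of a clique marginal. A multiset is connected exactly when this graph on its footprint is connected. Connectedness thus depends only on the clique marginals, which proves the first claim.

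The sum in the lemma equals $n^n/n!\ge1$ times the probability that $n$ independent draws from $\hat\gamma/n$ form a member of $\mathcal F$. Let $x$ be a repeated cell of $\gamma$. Generate the draws one clique at a time, with parents first. Suppose that all marginals so far agree with those of $\gamma$, and that the first two draws agree with $x$ so far.

At the next clique $C$, consider the $n_u$ draws with parent value $u$. They reproduce the required counts $(n_{u,i})_i$ with probability
$$\frac{n_u!}{n_u^{n_u}}\prod_i\frac{n_{u,i}^{n_{u,i}}}{n_{u,i}!}\ge e^{-n_u}.$$
Given these counts, the arrangement is uniform. As $\gamma_C(x_C)\ge2$, the first two draws both receive $x_C$ with probability at least $n^{-2}\ge e^{-n}$. Each clique therefore succeeds with probability at least $e^{-2n}$, and there are at most $t$ cliques. ∎

### C.3 Proof of Lemma 15

Let $z_\theta=(1-\theta)z_0+\theta z_1$, and let $P_\theta$ be the law of its gas. Put
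$$\phi=\frac{z_1-z_0}{z_\theta},\qquad H=\sum_{\pi\in\Gamma}\phi(\pi),$$
with $0/0=0$. By (14), $|\phi|\le1/\zeta$, so $H$ is bounded. Since $\partial_\theta P_\theta=P_\theta\cdot(H-\mathbb EH)$, we have
$$2\,d_{TV}(P_0,P_1)\le\sup_\theta\sqrt{\operatorname{Var}_\theta H}.$$

Fix $\theta$. For a set of sites $\Lambda'\subseteq\Lambda$, let $F(\Lambda')$ be the expectation of $H$ in the gas on $\Lambda'$. Define
$$D=\max_{\Lambda',v}|F(\Lambda')-F(\Lambda'\setminus v)|.$$

If $v$ is uncovered, the conditional law is the gas on $\Lambda'\setminus v$. If $\pi$ is present, the remaining polymers form the gas on $\Lambda'\setminus\Phi_\pi$. Hence
$$F(\Lambda')-F(\Lambda'\setminus v)=\sum_{\pi:\,v\in\Phi_\pi}\Pr\nolimits_{\Lambda'}[\pi\in\Gamma]\,\big(\phi(\pi)+F(\Lambda'\setminus\Phi_\pi)-F(\Lambda'\setminus v)\big).$$
Each probability is at most $z_\theta(\pi)$. Removing sites one at a time bounds the last difference by $|\Phi_\pi|D$. The hypotheses now give $D\le\alpha+D/2$, so $D\le2\alpha$.

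The same conditioning gives
$$\operatorname{Var}H=\sum_\pi\Pr[\pi\in\Gamma]\,\phi(\pi)\big(\phi(\pi)+F(\Lambda\setminus\Phi_\pi)-F(\Lambda)\big)\le\sum_\pi|z_1(\pi)-z_0(\pi)|\big(\zeta^{-1}+2\alpha|\Phi_\pi|\big).$$
Since $|\Phi_\pi|\ge1$, the lemma follows. ∎
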